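# SHARP TAILS OF KUHN–TUCKER VECTORS AND THE DIFFERENTIABILITY IN TWO-STAGE PROBLEMS WITH CONVEX POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

In a convex two-stage problem, the gradient of the expected recourse function can be expressed through the Kuhn–Tucker vectors of the second stage. Kaňková proved such a formula for feasible sets that are Lipschitz in the right-hand side. With nonlinear constraints this property can fail near the boundary of feasibility, and the Hölder exponent that replaces it can be exponentially small in the dimension.

We determine how far the Lipschitz assumption can be relaxed when the second stage has $n$ variables in a polytope and fixed convex polynomial constraints of degree at most $d$ (even). Of these constraints, $l$ have random and $k$ have deterministic right-hand sides. Put $D=d^{\min(k+1,n)}$. In a bounded set of right-hand sides, the constant of the linear error bound exceeds $t$ on a set of measure $O(t^{-D/(D-1)}\log^N t)$, where $N=\min(n,l)-1$ if $k=0$ and $N=0$ otherwise. Thus for $k=0$ the power does not depend on the dimension. For all $n,l,k,d$ this order is attained by the Kuhn–Tucker vectors of an example. For bounded right-hand sides, and under Kaňková's other assumptions, the gradient formula holds if the densities are uniformly bounded in $L^q$ for some $q>D$. For $q=D$ the expected recourse function can be nowhere differentiable.

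## 1. INTRODUCTION

Differentiability of the expected recourse function was studied by Kall [5] for linear problems and by Kaňková [6] for convex problems whose right-hand side depends nonlinearly on the first-stage decision. Assumption 5 of the theorem in [6] is singled out there as difficult to verify. We find the exact price of omitting it for a class of constraints that contains all convex polynomials.

Let $E_n$ be the Euclidean space, $M\subset E_n$ a polytope, $l\ge1$, $k\ge0$, and let $f_1,\dots,f_{l+k}$ be convex functions on $E_n$. We put

$$
\begin{aligned}
X&=\{x\in M: f_j(x)\le0,\ j=l+1,\dots,l+k\},\\
K(y)&=\{x\in X: f_i(x)\le y_i,\ i=1,\dots,l\},\\
Y&=\{y\in E_l:K(y)\ne\emptyset\},
\end{aligned}\tag{1}
$$

and assume $X\neq\emptyset$. The indices $1,\dots,l$ are called *random* and the others *deterministic*. For a deterministic index we set $y_j=0$.

Let $\eta,\xi$ be random vectors with values in sets $Z_1,Z_2$, and let $U\subset E_r$ be open. Given continuous maps $f_0:E_n\times Z_1\to E_1$ and $h:U\times Z_2\to\operatorname{int}Y$, define

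$$
\varphi(z_1,y)=\max\{f_0(x,z_1):x\in K(y)\},\qquad Q(u)=\mathsf E\,\varphi(\eta,h(u,\xi)).\tag{2}
$$

This is the model of [6] with constraint functions independent of $z_1$. The additive first-stage term plays no role and is omitted.

Assumption 5 of [6] requires

$$
\Delta[K(y),K(y')]\le c_2|y-y'|\tag{3}
$$

on a convex neighbourhood of the range of $h$, where $\Delta$ is the Hausdorff distance. Lemma 8 of [6] verifies it when the right-hand sides keep a fixed distance from the boundary $\partial Y$. Without such a margin, (3) fails already for $x^2\le y$. We therefore replace $c_2$ by a function. For $y\in\operatorname{int}Y$, let $H(y)$ be the least non-negative number such that

$$
\operatorname{dist}(x,K(y))\le H(y)\max_{i\le l}\,[f_i(x)-y_i]_+\quad\text{for all }x\in X.\tag{4}
$$

Two kinds of earlier results bear on $H$. Robinson's bound [8] gives $H(y)\le C/\operatorname{dist}(y,\partial Y)$, so that $H>t$ on a set of measure $O(1/t)$ in any bounded region. Probabilistic estimates of condition numbers, such as [2], likewise concern the distance to ill-posedness.

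On $\partial Y$ itself, Hölder error bounds were obtained by Wang and Pang [10] for convex quadratic systems and by Borwein, Li and Yao [1] for convex polynomial systems; see also the recent preprint [3]. Their exponent $\tau$ cannot in general exceed $d^{-\min(n,l)}$, even for $k=0$ ([1, Example 3.1], following Kollár [7]). Even if such a bound is uniform in $y$, combining it with concavity gives only $|\nabla_y\varphi|\le C\operatorname{dist}(y,\partial Y)^{\tau-1}$, and hence the tail $t^{-1/(1-\tau)}$. For ten quadratic constraints in ten variables this power is at best $1024/1023$. We shall see that the true power is $2$.

The results are expressed by the numbers

$$
D=d^{\min(k+1,n)},\qquad p=\frac D{D-1},\qquad
N=\begin{cases}\min(n,l)-1,&k=0,\\0,&k\ge1.\end{cases}\tag{5}
$$

The main step is to bound $H$ by a product of powers of several slacks, which form a volume-preserving system of coordinates. To our knowledge, this bound and the resulting tail estimate are new.

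## 2. SOME AUXILIARY ASSERTIONS

We first isolate the property of the constraints that will be used.

**Definition 1.** Let $d\ge2$. A differentiable convex function $f$ on $E_n$ has *order $d$* if there are an orthogonal projector $P$, a vector $b$ and a number $c>0$ such that

$$
f(x)=f(Px)+\langle b,x\rangle\quad(x\in E_n),\tag{6}
$$

$$
f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\ge c\,|P(x'-x)|^d\quad(x,x'\in M).\tag{7}
$$

Convex polynomials of degree at most $d$ have order $d$ (Lemma 5 below). In this section $f_1,\dots,f_{l+k}$ have order $d$, with projectors $P_j$ and vectors $b_j$. The letters $C,c$ denote positive constants that depend on the fixed data and never on a right-hand side. We fix $R>0$ larger than the oscillation of each $f_j$ on $M$.

By *freezing the $j$th constraint at $x'\in M$* we mean replacing it by the following linear relations in $w$:

$$
P_jw=P_jx',\qquad\langle b_j,w\rangle\le\langle b_j,x'\rangle.\tag{8}
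$$

Their matrix does not depend on $x'$. They hold at $w=x'$, and by (6) they imply $f_j(w)\le f_j(x')$. Since $f_j$ is Lipschitz on $P_jM$, (6) also shows that a point $x\in M$ violates them by at most

$$
[f_j(x)-f_j(x')]_++C|P_j(x-x')|.\tag{9}
$$

**Lemma 1.** The sets $\{y\in\operatorname{int}Y:H(y)>t\}$, $t>0$, are open. If $f_0(\cdot,z_1)$ has Lipschitz constant $c_1$, then

$$
\varphi(z_1,y')-\varphi(z_1,y)\le c_1H(y)|y'-y|\quad(y,y'\in\operatorname{int}Y).\tag{10}
$$

In particular, $|\nabla_y\varphi(z_1,y)|\le c_1H(y)$ whenever the gradient exists.

*Proof.* For fixed $x$, the function $\operatorname{dist}(x,K(y))$ is finite and convex on $Y$, hence continuous on $\operatorname{int}Y$. This gives the first assertion. By (4), every point of $K(y')$ is within $H(y)|y'-y|$ of $K(y)$, which gives (10). □

The next lemma is a technical tool. It eliminates one nonlinear constraint at a time, an idea taken from the proofs of error bounds in [1] and [10]. We use Hoffman's theorem [4]: the distance from a point to a non-empty polyhedron $\{w:Aw\le a\}$ is at most a constant, depending only on $A$, times the largest violation of the inequalities.

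**Lemma 2.** Fix a matrix $A$ and a set $J$ of indices. There is a constant $C$ such that, for all right-hand sides $a$ and $(\gamma_j)$ for which

$$
S=\{w\in M:Aw\le a,\ f_j(w)\le\gamma_j\ (j\in J)\}
$$

is non-empty, every $x\in M$ violating these inequalities by at most $\varepsilon$ satisfies

$$
\operatorname{dist}(x,S)\le C\varepsilon^{1/d^{|J|}}.
$$

*Proof.* We use induction on $|J|$, for all matrices $A$. As $M$ is bounded, we may assume $\varepsilon\le1$. By Hoffman's theorem, $x$ is within $C\varepsilon$ of $\Gamma=\{w\in M:Aw\le a\}$. This settles the case $J=\emptyset$. In general it allows us to assume that $x\in\Gamma\setminus S$ and $f_j(x)\le\gamma_j+C\varepsilon$ for $j\in J$.

Let $x'$ be the point of $S$ nearest to $x$, and put $\delta=|x-x'|$. The system $|w-x|<\delta$, $f_j(w)<\gamma_j$ $(j\in J)$ has no solution in $\Gamma$. By separation [9, Theorem 21.1], there are $\mu_0,\mu_j\ge0$, the largest of which equals $1$, such that

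$$
\mu_0(|w-x|-\delta)+\sum_{j\in J}\mu_j(f_j(w)-\gamma_j)\ge0\quad(w\in\Gamma).
$$

At $w=x'$ every term is non-positive and must therefore vanish. So $x'$ minimizes the left side on $\Gamma$. Differentiating at $x'$ in the direction $x-x'$ and using (7), we get

$$
\mu_0\delta+c\sum_{j\in J}\mu_j|P_j(x-x')|^d\le\sum_{j\in J}\mu_j(f_j(x)-\gamma_j)\le C\varepsilon.
$$

If $\mu_0=1$, we are done. Otherwise $\mu_j=1$ for some $j\in J$. Then $f_j(x')=\gamma_j$ and $|P_j(x-x')|\le C\varepsilon^{1/d}$. Freeze this constraint at $x'$. The new system defines a subset of $S$ containing $x'$, and by (9) the point $x$ violates it by at most $C\varepsilon^{1/d}$. The matrix of its linear part depends only on $A$ and $j$. The induction hypothesis for $J\setminus\{j\}$ finishes the proof. □

We now show that a large gap between multipliers forces a small slack. It is essential that this slack involves only constraints whose multipliers lie above or inside the gap.

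**Lemma 3.** Let $y\in\operatorname{int}Y$, $x\in K(y)$, and let $v\in E_{l+k}$, $v\ge0$, satisfy

$$
v_j(f_j(x)-y_j)=0\ \text{ for all }j,\qquad
\sum_jv_j\langle\nabla f_j(x),w-x\rangle\ge-|w-x|\ \text{ for all }w\in M.\tag{11}
$$

Let $T,J$ be disjoint subsets of $\{j:v_j>0\}$, and let $i\in T$ be a random index. Suppose that $\alpha>0$, $\beta\ge1$ and

$$
v_j\ge\alpha\quad(j\in T),\qquad v_j\le\beta\quad(j\notin T\cup J).
$$

Then the number

$$
s=y_i-\min\{f_i(w):w\in M,\ f_j(w)\le y_j\ \text{for }j\in(T\cup J)\setminus\{i\}\}
$$

satisfies $0<s\le R$, and

$$
\alpha/\beta\le Cs^{-\theta},\qquad\theta=1-d^{-|J|-1}.
$$

*Proof.* Since $y\in\operatorname{int}Y$, some point of $X$ satisfies all random constraints strictly. Hence $s>0$. Since $y_i=f_i(x)$, we have $s\le R$.

Let $S$ be the set of minimizers in the definition of $s$. Let $x'$ be the point of $S$ nearest to $x$, and put $\delta=|x'-x|$. For $j\in T\cup J$ we have $f_j(x')\le y_j=f_j(x)$. Thus

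$$
\varepsilon=\sum_{j\in T}\Big(f_j(x)-f_j(x')+|P_j(x'-x)|^d\Big)
$$

is a sum of non-negative terms, and $s\le\varepsilon\le C$.

Take $w=x'$ in (11). By (7), the terms with $j\in T$ sum to at most $-c\alpha\varepsilon$, and those with $j\in J$ are non-positive. The other terms sum to at most $C\beta\delta$. As $\beta\ge1$, we obtain

$$
\alpha\varepsilon\le C\beta\delta.
$$

Next, freeze at $x'$ all constraints with indices in $T$, and keep the constraints $f_j(w)\le y_j$, $j\in J$. The resulting subset of $M$ contains $x'$ and is contained in $S$. By (9), the point $x$ violates its relations by at most $C(\varepsilon+\varepsilon^{1/d})\le C\varepsilon^{1/d}$. Lemma 2 gives $\delta\le C\varepsilon^{1-\theta}$. Consequently $\alpha/\beta\le C\varepsilon^{-\theta}\le Cs^{-\theta}$. □

**Definition 2.** A *pattern* consists of distinct random indices $i_1,\dots,i_m$, $m\ge1$, and disjoint, possibly empty, sets $J_0,\dots,J_m$ of deterministic indices such that $m+\sum_\nu|J_\nu|\le n$. For $\nu=1,\dots,m$ we put

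$$
\begin{aligned}
I_\nu&=\{i_1,\dots,i_{\nu-1}\}\cup J_0\cup\dots\cup J_\nu,\qquad\theta_\nu=1-d^{-|J_\nu|-1},\\
s_\nu(y)&=y_{i_\nu}-\min\{f_{i_\nu}(w):w\in M,\ f_j(w)\le y_j\ (j\in I_\nu)\}.
\end{aligned}\tag{12}
$$

**Lemma 4.** Suppose that some point of $M$ satisfies all deterministic constraints strictly. If $y\in\operatorname{int}Y$ and $H(y)>t\ge l$, then there is a pattern for which

$$
0<s_\nu(y)\le R\quad(\nu=1,\dots,m),\qquad\prod_{\nu=1}^ms_\nu(y)^{\theta_\nu}\le C/t.\tag{13}
$$

*Proof.* Choose $x^0\in X$ with $\operatorname{dist}(x^0,K(y))>t\max_{i\le l}[f_i(x^0)-y_i]_+$. Let $x$ be its projection on $K(y)$, and put $e=(x^0-x)/|x^0-x|$.

Some point of $X$ satisfies the random constraints strictly. Moving it slightly towards the point in the hypothesis makes all $l+k$ constraints strict. The Kuhn–Tucker theorem therefore gives $v\ge0$ with $v_j(f_j(x)-y_j)=0$ for all $j$ and

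$$
\Big\langle\sum_jv_j\nabla f_j(x)-e,\ w-x\Big\rangle\ge0\quad(w\in M).
$$

In particular, (11) holds. By Carathéodory's theorem for cones, we can shrink the support of $v$ to at most $n$ indices without changing $\sum_jv_j\nabla f_j(x)$. Taking $w=x^0$ and using convexity, we find

$$
|x^0-x|\le\sum_jv_j(f_j(x^0)-y_j)\le\Big(\sum_{i\le l}v_i\Big)\max_{i\le l}[f_i(x^0)-y_i]_+.
$$

Hence $\max_{i\le l}v_i>t/l\ge1$.

List the random indices with $v_i>1$ so that $v_{i_1}\ge\dots\ge v_{i_m}$. Put $\alpha_\nu=v_{i_\nu}$, $\alpha_{m+1}=1$, and

$$
J_0=\{j>l:v_j>\alpha_1\},\qquad J_\nu=\{j>l:\alpha_{\nu+1}<v_j\le\alpha_\nu\}.
$$

This is a pattern. For each $\nu=1,\dots,m$, Lemma 3 applies with

$$
i=i_\nu,\quad T=\{i_1,\dots,i_\nu\}\cup J_0\cup\dots\cup J_{\nu-1},\quad J=J_\nu,\quad\alpha=\alpha_\nu,\quad\beta=\alpha_{\nu+1}.
$$

It gives $0<s_\nu(y)\le R$ and $\alpha_\nu/\alpha_{\nu+1}\le Cs_\nu(y)^{-\theta_\nu}$. The product of these ratios is $\alpha_1>t/l$, which proves (13). □

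## 3. MAIN RESULTS

We write $\lambda$ for Lebesgue measure and keep the notation (5).

**Theorem 1.** Let $f_1,\dots,f_{l+k}$ have order $d$. For every bounded Borel set $B\subset E_l$ there is a constant $C$ such that

$$
\lambda\{y\in B\cap\operatorname{int}Y:H(y)>t\}\le C\,t^{-p}(\log t)^N\quad(t\ge2).\tag{14}
$$

*Proof.* We first reduce to the hypothesis of Lemma 4. Suppose that a deterministic $f_j$ vanishes on all of $X$. By (7) and (6), both $P_jx$ and $\langle b_j,x\rangle$ are constant on $X$. We may add these linear equations to the description of $M$ and delete $f_j$ without changing $X$.

This lowers $k$, and (14) for a smaller $k$ implies (14) for a larger one. Indeed, $p$ is non-increasing in $k$, and if $N>0$ for $k=0$, then $n\ge2$ and $p$ is strictly smaller for $k\ge1$. After finitely many steps, each remaining deterministic function is negative at some point of $X$. The average of these points satisfies the hypothesis of Lemma 4.

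It suffices to consider large $t$. There are finitely many patterns, so we estimate the measure of the set of $y\in B$ satisfying (13) for one of them. The minimum in (12) is a lower semicontinuous function of $y_{i_1},\dots,y_{i_{\nu-1}}$ alone. We integrate successively in $y_{i_m},\dots,y_{i_1}$, translating each variable by the corresponding minimum. The remaining coordinates range over a bounded set. By Fubini's theorem the measure is at most

$$
C\,\lambda\Big\{s\in(0,R]^m:\prod_\nu s_\nu^{\theta_\nu}\le C/t\Big\}
\le C\,\mathsf P\Big\{\sum_\nu\theta_\nu\tau_\nu\ge\log t-C\Big\}.
$$

Here we substituted $s_\nu=Re^{-\tau_\nu}$, so that the $\tau_\nu$ are independent exponential variables with mean $1$.

If $k=0$, then all $\theta_\nu$ equal $1/p$ and $m\le\min(n,l)$. Thus (14) follows from

$$
\mathsf P\{\tau_1+\dots+\tau_m\ge a\}=e^{-a}\sum_{j=0}^{m-1}\frac{a^j}{j!}\quad(a\ge0).\tag{15}
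$$

Let $k\ge1$. We have $|J_\nu|+1\le\min(k+1,n)$, that is, $\theta_\nu\le1/p$. Equality holds for at most one $\nu\geq1$. For if it held twice, then $2\min(k+1,n)\le n$, so the minimum would be $k+1$, and two disjoint sets $J_\nu$ would each contain all $k$ deterministic indices. Choose $\nu_0$ such that $p\theta_\nu<1$ for $\nu\ne\nu_0$. Conditioning on the variables other than $\tau_{\nu_0}$ gives

$$
\mathsf P\Big\{\sum_\nu\theta_\nu\tau_\nu\ge a\Big\}
\le e^{-pa}\prod_{\nu\ne\nu_0}\mathsf E\,e^{p\theta_\nu\tau_\nu}
=e^{-pa}\prod_{\nu\ne\nu_0}\frac1{1-p\theta_\nu}.
$$

This proves (14) with $N=0$. □

If $f_0(\cdot,z_1)$ is concave, then $\varphi(z_1,\cdot)$ is concave and its supergradients are exactly the Kuhn–Tucker vectors of the random constraints [6, Lemmas 1 and 4]. So at almost every $y\in\operatorname{int}Y$ the Kuhn–Tucker vector is unique and equals $v(z_1,y)=\nabla_y\varphi(z_1,y)$. By Lemma 1, Theorem 1 bounds its tail for every Lipschitz concave objective.

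Neither the power nor the logarithmic factor can be improved. The examples use the chain of inequalities from [7] and [1, Example 3.1].

**Theorem 2.** Let $n,l\ge1$, $k\ge0$, and let $d\ge2$ be even. There are convex polynomials $f_1,\dots,f_{l+k}$ of degree at most $d$ and a non-random linear objective such that, with $M=[0,2]^n$,

$$
\lambda\{y\in[-1,1]^l\cap\operatorname{int}Y:v_1(y)>t\}\ge c\,t^{-p}(\log t)^N\quad(t\ge2).
$$

The same lower bound holds for $H$.

*Proof.* All constraint functions not specified below are equal to the constant $-2$. The objective will be a coordinate, so $H\ge v_1$ almost everywhere.

Let $k=0$ and $m=\min(n,l)$. Put

$$
f_0=x_m,\qquad f_1=x_1^d,\qquad f_i=x_i^d-x_{i-1}\quad(2\le i\le m).
$$

For $s\in(0,1)^m$ set $y_1=s_1$ and $y_i=s_i-s_{i-1}^{1/d}$, $2\le i\le m$. This is a diffeomorphism with Jacobian $1$ onto an open subset of $(-1,1)^m$. Let the other coordinates of $y$ range over $(-1,1)$.

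By induction, a feasible $x$ satisfies $x_i\le s_i^{1/d}$ for $i\le m$, and equality for all these $i$ is feasible. Hence the points $y$ considered lie in $\operatorname{int}Y$, and $\varphi(y)=s_m^{1/d}$. The chain rule gives

$$
v_1(y)=d^{-m}\prod_{i=1}^ms_i^{-1/p}.
$$

The assertion follows from (15) with $a=p\log(d^mt)$.

For any $k\ge0$, put $\kappa=\min(k+1,n)$ and consider the system

$$
f_0=x_\kappa,\qquad f_1=x_1^d,\qquad f_{l+j}=x_{j+1}^d-x_j\quad(1\le j<\kappa).\tag{16}
$$

Here $Y=[0,\infty)\times[-2,\infty)^{l-1}$, and $\varphi(y)=y_1^{1/D}$ for $y\in Y$ with $y_1\le1$. Thus $v_1(y)=D^{-1}y_1^{-1/p}$, which exceeds $t$ when $0<y_1<(Dt)^{-p}$. This proves the assertion for $k\ge1$. □

We can now obtain the gradient formula of [6] without assumption (3).

**Theorem 3.** Suppose that

1. $f_1,\dots,f_{l+k}$ have order $d$;
2. $f_0(\cdot,z_1)$ is concave and has Lipschitz constant $c_1$ for every $z_1$, and $Q$ is finite on $U$;
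3. $h$ has bounded range in $\operatorname{int}Y$, and $h(\cdot,z_2)$ is differentiable and has Lipschitz constant $g$ for every $z_2$;
4. for every $u\in U$, the conditional distribution of $h(u,\xi)$ given $\eta$ is absolutely continuous;
5. the densities $\rho_u$ of $h(u,\xi)$ satisfy $\sup_{u\in U}\|\rho_u\|_{L^q}<\infty$ for some $q>D$.

Then $Q$ is Fréchet differentiable on $U$, and

$$
\nabla Q(u)=\mathsf E\sum_{i=1}^lv_i(\eta,h(u,\xi))\,\nabla_uh_i(u,\xi).\tag{17}
$$

*Proof.* The exponent $q'$ conjugate to $q$ is smaller than $p$. Choose $\gamma>1$ with $\gamma q'<p$, and a ball $B$ containing the range of $h$. By Theorem 1, $H^{\gamma q'}$ is integrable on $B\cap\operatorname{int}Y$. Hölder's inequality gives

$$
\sup_{u\in U}\mathsf E\,H(h(u,\xi))^\gamma<\infty.\tag{18}
$$

Fix $u_0\in U$. As in [6], concavity and assumption 4 imply that $\varphi(\eta,\cdot)$ is almost surely differentiable at $h(u_0,\xi)$. Let $G$ be the sum under the expectation in (17) for $u=u_0$. By the chain rule,

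$$
W(u)=\frac{\varphi(\eta,h(u,\xi))-\varphi(\eta,h(u_0,\xi))-\langle G,u-u_0\rangle}{|u-u_0|}
$$

tends to $0$ almost surely as $u\to u_0$. Lemma 1 gives $|G|\le c_1gH(h(u_0,\xi))$ and

$$
|W(u)|\le2c_1g\,[H(h(u,\xi))+H(h(u_0,\xi))].
$$

By (18), $G$ is integrable and the family $W(u)$ is uniformly integrable. Hence $\mathsf E|W(u)|\to0$. □

At the endpoint $q=D$ the conclusion can fail at every point. The construction superposes oscillations in the manner of Weierstrass.

**Theorem 4.** Let $n,l\ge1$, $k\ge0$, and let $d\ge2$ be even. For the system (16) and $U=E_1$ there are $\xi$ and $h$ such that assumptions 1–4 of Theorem 3 hold, $h(\cdot,z_2)$ is infinitely differentiable, and

$$
\sup_{u\in E_1}\|\rho_u\|_{L^D}<\infty,
$$

but $Q$ has a finite derivative at no point.

*Proof.* We take $\eta$ constant. The components $h_2,\dots,h_l$ are taken independent of $u$, uniformly distributed on $(0,1)^{l-1}$, and independent of the first component. It remains to construct $h_1$ from a scalar variable $\xi_1$.

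Put $\phi(z)=z^{1/D}$, and let $\xi_1$ have the density

$$
\rho(z)=\frac{c\,z^{-1/D}}{\log(1/z)},\qquad0<z<\tfrac12.
$$

Then $\rho\in L^D$, whereas $\int_0^a\phi'\rho=\infty$ for every $a\in(0,\frac12)$. For a decreasing sequence with $a_0=1/4$, write

$$
V_j=(2a_j,2a_{j-1}),\qquad A_j=\int_{V_j}\phi'\rho\qquad(j\ge1).
$$

If $a_{j-1}$ is fixed and $a_j\to0$, then $A_j\to\infty$ and $a_jA_j\le a_j\phi'(2a_j)\to0$. We can therefore choose the sequence so that

$$
a_j\le\frac{a_{j-1}}3,\qquad A_j\ge100\Big(1+\sum_{i<j}A_i\Big),\qquad a_{j+1}A_{j+1}\le\frac{a_jA_j}{100}\qquad(j\geq1).\tag{19}
$$

We let $\xi_1$ take values in the open set $\bigcup_jV_j$, which has probability $1$, and define

$$
h_1(u,z)=z+a_j\sin(u/a_j)\quad(z\in V_j).
$$

This function is continuous, and it is smooth and $1$-Lipschitz in $u$. Moreover, $z/2\le h_1(u,z)\le3z/2<1$.

The density of $h_1(u,\xi_1)$ is a sum of translates of the functions $\rho\mathbf 1_{V_j}$, and the $j$th translate vanishes outside $(a_j,3a_{j-1})$. By (19), these intervals are disjoint for indices of equal parity. Thus $\|\rho_u\|_{L^D}\le2\|\rho\|_{L^D}$. Assumptions 2–4 are now clear, and assumption 1 follows from Lemma 5 below.

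We have $Q=\sum_jQ_j$, where

$$
Q_j(u)=\int_{V_j}\phi\big(z+a_j\sin(u/a_j)\big)\rho(z)\,dz.
$$

For $z\in V_j$ and $|t|\le a_j$, the ratio $\phi'(z+t)/\phi'(z)$ lies in $[\frac12,2]$. Hence $Q_j$ has Lipschitz constant $2A_j$, period $2\pi a_j$, and oscillation between $a_jA_j$ and $4a_jA_j$.

Fix $u$. There is $u_j\in(u,u+2\pi a_j]$ with $|Q_j(u_j)-Q_j(u)|\ge a_jA_j/2$. By (19), the terms with $i<j$ change between $u$ and $u_j$ by at most $4\pi a_jA_j/100$ in total. Those with $i>j$ change by at most $4a_jA_j/99$ in total. Therefore

$$
\frac{|Q(u_j)-Q(u)|}{u_j-u}\ge\frac{A_j}{2\pi}\Big(\frac12-\frac{4\pi}{100}-\frac4{99}\Big)\longrightarrow\infty,
$$

while $u_j\to u$. □

It remains to give verifiable conditions for Definition 1. Growth estimates of this type for a single convex polynomial are known from the theory of error bounds; compare [11]. We include a proof of the form needed here.

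**Lemma 5.**

a) A convex polynomial of degree at most $d$, where $d\ge2$, has order $d$.

b) If $F$ is of class $C^2$ on a Euclidean space and has a positive definite Hessian everywhere, then $f(x)=F(Ax)+\langle a,x\rangle$ has order $2$.

*Proof.* a) Let $L$ be the subspace of those $e$ for which $\langle\nabla f(w),e\rangle$ does not depend on $w$. Let $P$ be the projector onto $L^\perp$. Then (6) holds with $b=(I-P)\nabla f(0)$. For $x\in M$ and a unit vector $e\in L^\perp$, put

$$
\psi(t)=f(x+te)-f(x)-t\langle\nabla f(x),e\rangle=\sum_{2\le j\le d}\psi_jt^j.
$$

This polynomial is not zero. Otherwise the finite convex function $f(w)-\langle\nabla f(x),w\rangle$ would be constant on a line with direction $e$. It would then be constant on all parallel lines [9, Theorem 8.6], giving $e\in L$. By compactness, $\max_j|\psi_j|\ge c$ uniformly in $x$ and $e$.

The function $\psi$ is non-negative and non-decreasing for $t\ge0$. Equivalence of norms on polynomials of bounded degree gives, for $0\le t\le\operatorname{diam}M$,

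$$
\psi(t)=\max_{0\le\sigma\le1}|\psi(\sigma t)|\ge c\max_j|\psi_j|t^j\ge c\,t^d.
$$

If $P(x'-x)=te$, the left side of (7) equals $\psi(t)$. This proves a).

b) Let $P$ be the projector onto $(\ker A)^\perp$ and $b=(I-P)a$. Then (6) holds, and (7) follows from strong convexity of $F$ on the compact convex set $AM$. □

**Remark.** Part b) covers sums of exponentials of affine functions, and hence the constraints of geometric programming in convex form. Smoothness alone is not enough for Theorem 1. Take a convex $C^\infty$ function $f_1$ on $E_1$ equal to $e^{-1/|x|}$ near $0$, with $M=[-1,1]$ and $f_0=x$. For small $y>0$ we get $\varphi(y)=1/\log(1/y)$ and $v(y)=1/(y\log^2y)$. This function belongs to no $L^a$ with $a>1$.

## 4. CONCLUSION

For convex polynomial constraints on a polytope and bounded right-hand sides, we have found the exact worst-case order of the tail of the Kuhn–Tucker vector and of the error-bound constant. Deterministic and random constraints enter it differently. Each deterministic nonlinear constraint can multiply $D$ by $d$, until $D=d^n$, whereas additional random constraints contribute at most logarithmic factors. In particular, if the constraints are quadratic, $k=0$, the objective is concave and Lipschitz, and the right-hand side has a bounded density, then the Kuhn–Tucker vector has all moments of order below $2$ in every dimension. Its variance can be infinite.

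In this class, the Lipschitz assumption of [6] can be replaced by a uniform $L^q$ bound on the densities exactly when $q>D$. The constants in our estimates depend on the system and its dimensions, and we have not tried to optimize them. Random constraint functions and conic constraints are not covered.
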